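\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\qa}{\textsc{QuAcq}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\QA}{\mathrm{QA}}
\newcommand{\NRD}{\mathrm{NRD}}
\newcommand{\CL}{\mathrm{CL}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\rk}{\operatorname{rank}}

\title{The Query Complexity of Constraint Acquisition\\ Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The number of partial queries needed to learn a constraint network on $n$ variables depends on the constraint language. It has been determined for several families of languages. In this paper, we show that there is no effective classification of all finite languages when the arity is unrestricted. For every rational $\rho>1$, it is undecidable whether networks over a given relation can be learned with $O(n^\rho)$ partial queries. For integers $\rho\ge3$, this holds already for Boolean Horn relations. It is also undecidable whether \qa, run with complete examples that violate as many candidate constraints as possible, is asymptotically optimal on a given language. Finally, we construct a relation over four values whose query complexity is $n^{\alpha+o(1)}$ with $\alpha$ irrational. The growth of non-redundancy is likewise undecidable and can have an irrational exponent.
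\end{abstract}

\section{Introduction}

In constraint acquisition, a learner reconstructs a constraint network by asking a user to classify assignments. The algorithm \qa\ \cite{ijcai,source} does so with polynomially many \emph{partial} queries, which assign only some of the variables. Queries are the scarce resource, so we would like to know how many a given language requires, and whether \qa\ wastes any.

Bessiere et al.\ \cite{source} studied both questions for the sublanguages of $\{=,\ne,>\}$, where the optimum is $\Theta(n)$, $\Theta(n\log n)$ or $\Theta(n^2)$. They pointed out that comparing \qa\ with an optimal learner on an arbitrary language is very difficult. Bessiere, Carbonnel and Katsirelos \cite{bck} began a systematic classification. They bounded the query complexity by two parameters, non-redundancy and chain length, and obtained a dichotomy for binary languages. Carbonnel \cite{carbonnel} characterized the languages of arity $r$ with non-redundancy $\Theta(n^r)$.

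The classification has since become important outside learning, because non-redundancy also governs sparsification \cite{bg} and streaming \cite{streaming}. Boolean relations of small arity have been almost completely classified (see \cite{symmetric} and the survey in \cite{separating}). Brakensiek et al.\ \cite{richness} showed that every rational number at least $1$ is the exponent of the non-redundancy of some relation. These results leave room for a general criterion, such as a linear program, that gives the exponent of any language.

In this paper, we show that no such criterion exists. Fix a rational $\rho>1$. No algorithm separates the relations that require $\Omega(n^\rho\log n)$ queries from those that \qa\ learns with $O(n^{\rho-\varepsilon})$ queries for some $\varepsilon>0$ (Theorem~\ref{thm:main}). The domain depends only on $\rho$, and the arity is part of the input. Here and below, \qa\ generates its examples as in \cite[Section~5]{source}. We deduce that the comparison raised in \cite{source} is itself undecidable, already for two relations over three values (Theorem~\ref{thm:quacq}). We also show that exponents need not be rational (Theorem~\ref{thm:irr}). To our knowledge, these are the first undecidability result and the first irrational exponent for the partial query complexity, non-redundancy or chain length of finite languages.

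Section~\ref{sec:back} gives the definitions. Section~\ref{sec:related} compares our work with results on entropy. Section~\ref{sec:schemes} describes and analyzes a general way of building relations. Section~\ref{sec:undec} proves undecidability, and Section~\ref{sec:irr} constructs the irrational exponent. Section~\ref{sec:concl} concludes.

\section{Background}\label{sec:back}

A \emph{language} $\Gamma$ is a finite set of relations over a finite domain $D$, each given by its list of tuples. A \emph{constraint} applies a relation of $\Gamma$ to distinct variables from a set $X$ of size $n$. The \emph{basis} $B$ is the set of all these constraints, and a \emph{network} is a subset of $B$. Two networks are \emph{equivalent} if they have the same solutions.

The user holds a target network $T$. A \emph{partial query} assigns values to some variables, and is answered \emph{no} exactly when it violates a constraint of $T$ whose variables are all assigned. The learner must output a network equivalent to $T$. We write $\OPT_\Gamma(n)$ for the least worst-case number of queries of a deterministic learner. Constants in asymptotic notation may depend on $\Gamma$.

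We write $\QA_\Gamma(n)$ for the worst-case number of queries of \qa, in the version called \textsc{QuAcq2} in \cite{source}. It maintains a learned network $L$ and a shrinking basis. As in \cite[Section~5]{source}, each example of its main loop is a complete solution of $L$ that violates the largest number of constraints in the current basis. Ties are broken by any fixed rule. \qa\ is \emph{asymptotically optimal} on $\Gamma$ if $\QA_\Gamma(n)=O(\OPT_\Gamma(n))$. We use the following facts from \cite[Section~4]{source}.
\begin{itemize}
\item The final network $L$ is equivalent to $T$.
\item After a positive example, the constraints it violates leave the basis.
\item After a negative example, \qa\ asks $O(\log n)$ queries and adds constraints to $L$, one of which rejects the example. Every added constraint has the same set of variables as some constraint of $T$.
\end{itemize}

A network is \emph{non-redundant} if none of its constraints is implied by the others. A \emph{chain} is a sequence of constraints none of which is implied by its predecessors. The largest sizes of these objects are the \emph{non-redundancy} $\NRD_\Gamma(n)$ and the \emph{chain length} $\CL_\Gamma(n)$. Clearly $\NRD_\Gamma\le\CL_\Gamma$. The following bounds are due to \cite{bck}:
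\begin{equation}\label{eq:sandwich}
\NRD_\Gamma(n)\le\OPT_\Gamma(n)\le\QA_\Gamma(n)=O(\CL_\Gamma(n)\log n).
\end{equation}
We recall the argument for this version of \qa. The subsets of a non-redundant network are pairwise inequivalent, which gives the first bound. The negative examples of the main loop yield a chain, so there are at most $\CL_\Gamma(n)$ of them. Let $B'$ consist of the constraints of the current basis not implied by $L$. Take a minimal set of solutions of $L$ that together violate all of $B'$. Each of them violates a constraint of $B'$ that the others satisfy, so there are at most $\NRD_\Gamma(n)$ of them. Hence each positive example removes a fraction at least $1/\NRD_\Gamma(n)$ of $B'$, and there are $O(\NRD_\Gamma(n)\log n)$ positive examples.

An algorithm \emph{separates} two sets if it halts on every input, accepts the members of one set and rejects those of the other. We write $H$ for Shannon entropy and $I$ for mutual information. For a family $(Y_p)$ and a set $U$ of indices, $Y_U$ is the tuple $(Y_p)_{p\in U}$.

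\section{Constraint Languages versus Entropy Cones}\label{sec:related}

The closest undecidability results concern entropy. Li \cite{li} and K\"uhne and Yashfe \cite{ky} proved that conditional independence implication is undecidable. Yashfe \cite{yashfe} proved that limits of entropy functions cannot be recognized. The last two papers encode groups in partial Dowling geometries. The configuration of Section~\ref{sec:undec} is a variant of theirs, and Lemma~\ref{lem:defect} is a version of Yashfe's obstruction with a different, short proof. Kupavskii and Terekhov \cite{kt} connect these limits to set systems with restricted intersections and discuss the computability of the resulting exponents. Recent preprints prove that unconditional information inequalities are undecidable \cite{uncond} and prescribe linear images of entropy cones \cite{images}. Like Section~\ref{sec:irr}, that line of work has to bound the losses in a repeated construction.

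These results do not apply directly to constraint languages. An entropy problem may demand that one variable be a function of others. A language cannot demand this of the scopes of its constraints, because the target is an arbitrary subset of the basis. Proposition~\ref{prop:upper} shows that such dependencies nevertheless hold approximately along any chain of nearly extremal length.

We borrow three further devices. Letting one variable carry several bits, to obtain fractional exponents, comes from \cite{richness}. Conditionally independent copies come from Zhang and Yeung \cite{zy}. Encoding machines in groups while controlling finite quotients goes back to Slobodskoi \cite{slob}; see \cite{bw}. We need a different form of that last result, and prove it in Lemma~\ref{lem:group}.

\section{Building Relations from Schemes}\label{sec:schemes}

\subsection{Description of the relations}

A \emph{scheme} consists of a finite set $P$ of \emph{points}, a set of \emph{exchanges} $U\sim U'$ between nonempty subsets of $P$, and a family of \emph{blocks}, which are subsets covering $P$. A vector $u\in\{0,1\}^P$ is \emph{full on} $U$ if $u_p=1$ for all $p\in U$. It is \emph{closed} if, for every exchange $U\sim U'$, it is full on both sides or on neither. We write $U\approx U'$ if every closed vector is full on both or neither of $U,U'$.

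Let $b$ be the largest size of a block. The relation $R$ of the scheme has domain $\{0,1\}^b$. Its arguments form two \emph{halves}, each with one argument per block. The first $|A|$ bits of the argument for block $A$ stand for the points of $A$, and any other bits are ignored. A tuple is in $R$ when:
\begin{enumerate}
\item within each half, all bits standing for the same point agree, so that the halves define vectors $u,u'\in\{0,1\}^P$;
\item $u$ and $u'$ are closed;
\item $u$ is full on $P$ if and only if $u'$ is.
\end{enumerate}
The all-zero tuple is always in $R$. If $b=1$, then $R$ is a Boolean relation preserved by conjunction, that is, a Horn relation.

A \emph{model} of the scheme is a nonzero finite vector space $W$ with a linear map $\lambda_p$ on $W$ for each point, such that $\lambda_P$ is injective and $\ker\lambda_U=\ker\lambda_{U'}$ for every exchange. Its \emph{rate} is $\dim W/\max_A\rk\lambda_A$, where $A$ ranges over the blocks.

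\subsection{Illustration example}

Take $P=\{x,y,z\}$, singleton blocks, and the exchanges $\{x,y\}\sim\{y,z\}\sim\{x,z\}$. A vector is closed unless it has exactly two ones. Three linear forms on a plane, any two of which are independent, give a model of rate $2$. Proposition~\ref{prop:lower} then shows that $R$ requires $\Omega(n^2\log n)$ queries. If we drop the exchanges and use the three pairs as blocks, the coordinates of a three-dimensional space give a model of rate $3/2$.

\subsection{Theoretical analysis}

Models give lower bounds.

\begin{proposition}[Lower bound]\label{prop:lower}
If the scheme has a model of rate at least $\rho$, then $\NRD_R(n)=\Omega(n^\rho)$ and $\OPT_R(n)=\Omega(n^\rho\log n)$. The second bound also holds for randomized learners with success probability $2/3$.
\end{proposition}

\begin{proof}
For each block $A$, each $y\in\lambda_A(W)$ and each $i\in\{1,2\}$, create a variable $(A,y,i)$. Replace the model by its largest direct power for which there are at most $n$ such variables. Then $|W|=\Omega(n^\rho)$.

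For a permutation $\pi$ of $W$, the network $T_\pi$ has one constraint for each $w\in W$. Its halves are $((A,\lambda_A(w),1))_A$ and $((A,\lambda_A(\pi w),2))_A$. For $v,v'\in W$, define an assignment $e_{v,v'}$. The bit of $(A,y,1)$ standing for $p$ is $1$ exactly when $y_p=\lambda_p(v)$. The variables $(A,y,2)$ are set in the same way from $v'$.

The first half of the constraint for $w$ then reads the indicator vector of $\{p:\lambda_p(w-v)=0\}$. This vector is closed, and it is full exactly when $w=v$. The second half behaves likewise. So $e_{v,v'}$ is a solution of $T_\pi$ if and only if $\pi v=v'$, and the $|W|!$ networks $T_\pi$ are pairwise inequivalent. For each choice of its random bits, a learner asking $m$ queries is correct on at most $2^m$ of them. Thus $2^m\ge\frac23|W|!$.

If we instead set all variables $(A,y,2)$ to zero, only the constraint for $v$ is violated. So $T_\pi$ is non-redundant.
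\end{proof}

In the other direction, we turn a longest chain into random variables. Informally, $Y_p$ is the bit that a random half uses for the point $p$, and $Z_U$ is the conjunction of the bits $Y_U$, up to logical equivalence.

\begin{proposition}[Upper bound]\label{prop:upper}
Suppose each side of each exchange can be covered by $d\ge1$ blocks. For every $n$, there are random variables $Y_p$ ($p\in P$) and $Z_U$ ($\emptyset\ne U\subseteq P$) such that, with entropies in base $n$:
\begin{enumerate}
\item[(i)] $\CL_R(n)\le n^{d+o(1)}+n^{H(Z_P)}$;
\item[(ii)] $Y_A$ takes at most $n^{1+o(1)}$ values for each block $A$;
\item[(iii)] $Z_U=Z_{U'}$ whenever $U\approx U'$;
\item[(iv)] $H(Z_U\mid Y_U)=o(1)$ and $H(Z_{U\cup U'}\mid Z_U,Z_{U'})=o(1)$ for all $U,U'$.
\end{enumerate}
This remains true if constraints may repeat variables.
\end{proposition}

\begin{proof}
We twice use union by size. Suppose an equivalence relation on a finite set $\Omega$ becomes coarser over time. Give each class a representative, and when classes merge, keep that of a largest one. The representative of an element changes only when its class at least doubles. So each element has at most $1+\log_2|\Omega|$ representatives over time.

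\emph{Reduction to bits.} Take a longest chain. Condition~1 of each constraint imposes equalities among the $bn$ bits of the variables. These generate an equivalence relation that becomes coarser along the chain. Discard the at most $bn$ constraints at which it changes. Each half of a remaining constraint defines a map $h$, sending $p\in P$ to the current representative of the bits standing for $p$. List these maps as $h_1,h_2,\dots$, so that the $m$th remaining constraint has halves $h_{2m-1},h_{2m}$. For each block $A$, the number of distinct restrictions $h_j|_A$ is at most $n(1+\log_2bn)^b=n^{1+o(1)}$.

Let $c_m$ be the Boolean constraint that imposes conditions 2 and 3 on the bits given by $h_{2m-1},h_{2m}$. An assignment showing that a remaining constraint is not implied by its predecessors satisfies all equalities imposed up to and including that constraint. Hence $c_1,c_2,\dots$ is a chain.

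\emph{New halves.} Let $\mathcal C_j$ be the set of bit assignments $e$ such that $e\circ h_1,\dots,e\circ h_j$ are closed. For sets of bits, write $S\equiv_jS'$ if the conjunctions $\bigwedge S$ and $\bigwedge S'$ agree on $\mathcal C_j$. This relation is compatible with unions and becomes coarser as $j$ grows. Call $j$ \emph{new} if $h_j(P)\not\equiv_jh_i(P)$ for all $i<j$. Let $f$ be the number of new indices.

If $\mathcal C_j\ne\mathcal C_{j-1}$, then the classes of $h_j(U)$ and $h_j(U')$ merge at time $j$ for some exchange $U\sim U'$. Only $n^{d+o(1)}$ sets are images of a side of an exchange under some $h_i$. So this happens at most $n^{d+o(1)}$ times.

We claim that at most $f$ indices $m$ satisfy $\mathcal C_{2m}=\mathcal C_{2m-2}$. Let $\nu_m$ be the number of distinct functions induced by $\bigwedge h_1(P),\dots,\bigwedge h_{2m}(P)$ on the solutions of $c_1,\dots,c_m$. Let $f_m$ count the new indices among $2m-1,2m$. These solutions lie in $\mathcal C_{2m}$, so $\nu_m\le\nu_{m-1}+f_m$. Now suppose $\mathcal C_{2m}=\mathcal C_{2m-2}$. Then the $2m$ conjunctions induce at most $\nu_{m-1}+f_m$ functions already on the solutions of $c_1,\dots,c_{m-1}$. The last two differ there, since $c_m$ is not implied, and $c_m$ makes them equal. So $\nu_m\le\nu_{m-1}+f_m-1$. Summing over $m$ proves the claim. Therefore $\CL_R(n)\le n^{d+o(1)}+f$.

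\emph{The random variables.} If $f=0$, constant variables will do. Otherwise, apply union by size to $\equiv_j$ on the sets of at most $|P|$ bits. Draw a new index $j$ uniformly. Let $Y_p=h_j(p)$, and let $Z_U$ be the representative of $h_j(U)$ at time $j$. Distinct new indices give distinct values of $Z_P$, so $f=n^{H(Z_P)}$, which proves (i). Items (ii) and (iii) hold by construction.

Given $Y_U$, there are $O(\log n)$ possible values of $Z_U$. Finally, fix a value of $(Z_U,Z_{U'})$, and let $i$ be the first new index giving it. Every new index $j$ giving it satisfies $h_j(U\cup U')\equiv_jh_i(U\cup U')$. So $Z_{U\cup U'}$ is one of the $O(\log n)$ representatives of $h_i(U\cup U')$. This proves (iv).
\end{proof}

We will use two consequences:
\begin{align}
H(Z_G)&\le H(Y_F)+o(1)&&\text{if }F\approx G,\label{eq:frame}\\
H(Y_{U'}\mid Y_U)&\le H(Y_{U'})+H(Y_{U''})-H(Z_G)+o(1)&&\text{if }U\approx U',\ U'\cup U''\approx G.\label{eq:fd}
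\end{align}
The first is immediate from (iii) and (iv). For the second, up to $o(1)$ we have $H(Y_{U'}\mid Y_U)\le H(Y_{U'}\mid Z_{U'})=H(Y_{U'})-H(Z_{U'})$ and $H(Z_G)\le H(Z_{U'})+H(Y_{U''})$.

Inequality \eqref{eq:fd} produces approximate functional dependencies. To exploit them, define a \emph{system} to be a finite set of \emph{symbols}, $k$ of which are called \emph{axes}, together with \emph{rules} $U\to p$. Each symbol $p$ has a \emph{support}, which is a set of axes, and $\operatorname{supp}(p)\to p$ is a rule. The support of an axis is itself. Fix any base for entropies. A family of finite random variables $Y_p$, one per symbol, has \emph{defect at most} $\delta\ge0$ if
\[
H(Y_p)\le1+\delta\ \text{ for all }p,\qquad H(Y_{\rm axes})\ge k-\delta,\qquad H(Y_p\mid Y_U)\le\delta\ \text{ for all rules.}
\]

\begin{proposition}[Boxes]\label{prop:box}
Given a family of defect at most $\delta$, there are jointly distributed random variables $p(\mathbf i)$, one for each symbol $p$ and each $\mathbf i:\operatorname{supp}(p)\to\{1,2,\dots\}$, with the following properties. Call the copies of axes \emph{nodes}.
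\begin{enumerate}
\item[(a)] For every choice of one index per axis, the corresponding copies of all symbols, called a \emph{cell}, have the joint law of $(Y_p)$.
\item[(b)] Any $m$ distinct nodes with indices at most $t$ have joint entropy at least $m-O(t^{k+1})\delta$, where the constant depends only on the system.
\end{enumerate}
\end{proposition}

\begin{proof}
Start with one cell and double the axes in cyclic order forever. To double an axis, let $K$ be the tuple of current variables whose support avoids it. Add a copy of all the other current variables, conditionally independent of them given $K$ and with the same conditional law. This preserves (a).

Let $\sigma$ be the number of symbols. After $s$ doublings there are at most $\sigma2^s$ variables. Let $E_s$ be their joint entropy, and let $\Delta_s$ be the number of nodes minus $E_s$. We have $E_{s+1}=2E_s-H(K)$, and $H(K)$ exceeds the number of nodes in $K$ by at most $\sigma2^s\delta$. Hence $\Delta_{s+1}\le2\Delta_s+\sigma2^s\delta$. As $\Delta_0\le\delta$, we get $\Delta_s\le2^s(1+s\sigma)\delta$.

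Take $s=k\lceil\log_2t\rceil$. Delete the variables that are not nodes, which costs at most $\delta$ each. Then delete the unwanted nodes, which costs at most $1+\delta$ each. This gives (b).
\end{proof}

\section{Undecidability of the Query Complexity}\label{sec:undec}

The next two theorems are our main results. Their proofs are at the end of the section.

\begin{theorem}\label{thm:main}
For every rational $\rho>1$, there is a finite domain $D$ such that no algorithm separates the following two sets of relations $R$ over $D$, of unrestricted arity:
\begin{enumerate}
\item[(a)] those with $\NRD_R(n)=\Omega(n^\rho)$ and $\OPT_R(n)=\Omega(n^\rho\log n)$;
\item[(b)] those for which $\CL_R(n)$ and $\QA_R(n)$ are $O(n^{\rho-\varepsilon})$ for some $\varepsilon>0$.
\end{enumerate}
If $\rho\ge3$ is an integer, this holds for Boolean Horn relations.
\end{theorem}

In particular, both ``$\OPT_R(n)=O(n^\rho)$'' and ``$\NRD_R(n)=\Omega(n^\rho)$'' are undecidable properties of $R$.

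\begin{theorem}\label{thm:quacq}
Given a language of two relations of unrestricted arity over $\{0,1,2\}$, it is undecidable whether \qa, with the examples specified in Section~\ref{sec:back}, is asymptotically optimal on it.
\end{theorem}

We reduce from deterministic two-counter machines, started with both counters at zero, that have an accepting and a rejecting halting state. They simulate Turing machines \cite{minsky}, so by the usual diagonal argument no algorithm separates those that accept from those that reject. Lemma~\ref{lem:group} turns a machine into a group, and Lemma~\ref{lem:table} turns the group into a partial multiplication table. Lemma~\ref{lem:defect} shows that the table of an accepting machine forces a positive defect.

\begin{lemma}\label{lem:group}
From a machine one can compute a finite presentation of a group $G$ and a word $w$ with the following properties. If the machine accepts, then $w=1$ in $G$. If it rejects, then $w\ne1$ in some finite quotient of $G$.
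\end{lemma}

\begin{proof}
We use the arithmetic encoding of Minsky and Conway \cite{minsky,conway}. Add a clock to the machine. For a nonzero integer $N$, the pair $(q,N)$ stands for the configuration with state $q$ whose two counters and clock are the exponents of $2$, $3$ and $5$ in $N$. An instruction on the counter of the prime $p$ gives \emph{transitions}, each with a parameter $j\in\ZZ$. An increment gives $(q,j)\to(q',5pj)$. A test-and-decrement gives $(q,pj)\to(q',5j)$ and, for $0<r<p$, $(q,pj+r)\to(q'',5pj+5r)$. For the accepting state we add $(\mathrm{acc},j+1)\to(\mathrm{acc},j)$. Every transition $\tau$ thus has the form
\[
(q,mj+r)\to(q',m'j+r'),\qquad m,m'\text{ divisors of }30 .
\]

The group has generators $a_q,b_q,x_q$ for each state, and $a_\tau,b_\tau,x_\tau,y_\tau,u_\tau,t_\tau,t'_\tau$ for each transition. The relations say:
\begin{itemize}
\item $x_\tau,y_\tau,u_\tau$ commute pairwise, $u_\tau$ commutes with $a_\tau$, and $v_\tau=x_\tau^my_\tau^{-m'}u_\tau^{-1}$ commutes with $b_\tau$;
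\item $t_\tau$ conjugates $(a_q,\,x_q^rb_qx_q^{-r},\,x_q)$ to $(a_\tau,b_\tau,x_\tau)$;
\item $t'_\tau$ conjugates $(a_{q'},\,x_{q'}^{r'}b_{q'}x_{q'}^{-r'},\,x_{q'})$ to $(a_\tau,b_\tau,y_\tau)$;
\item $a_{\rm acc}$ commutes with $b_{\rm acc}$.
\end{itemize}
Let $w(q,N)$ be the commutator of $a_q$ and $x_q^Nb_qx_q^{-N}$. Put $w=w(q_0,1)$, where $q_0$ is the initial state.

Since $x_\tau^{mj}=u_\tau^jy_\tau^{m'j}v_\tau^j$, the relations make $w(q,mj+r)$ conjugate to $w(q',m'j+r')$. If the machine accepts, then $w$ is conjugate to $w(\mathrm{acc},0)=1$.

Suppose it rejects. Put $f_q(N)=1$ if $N\ne0$ and the machine leads from $(q,N)$ to the final configuration of the rejecting run, clock included. Otherwise put $f_q(N)=0$. The clock bounds the length of such a computation, so only finitely many configurations qualify. Hence all $f_q$ have a common period $N_0$, a large power of $30$. Also $f_{q_0}(1)=1$, $f_{\rm acc}=0$, and by determinism every transition satisfies
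\begin{equation}\label{eq:inv}
f_q(mj+r)=f_{q'}(m'j+r')\qquad(j\in\ZZ).
\end{equation}

Let $A$ be a finite abelian group with subgroups $A_1,A_2$, and let $f:A\to\{0,1\}$ be constant on the cosets of $A_1+A_2$. Form the central extension of $\ZZ_2^{A/A_1}\times\ZZ_2^{A/A_2}$ by an involution $c$ that is defined by the bilinear form with matrix $f(j-i)$. It is generated by $c$, commuting involutions $a_i$ ($i\in A/A_1$) and commuting involutions $b_j$ ($j\in A/A_2$), with $[a_i,b_j]=c^{f(j-i)}$. Let $E(A,A_1,A_2,f)$ be its semidirect product with $A$, which translates the indices. This is a finite group.

Put $K=30N_0$. For a state $q$, let $E_q=E(\ZZ_K,0,0,f_q)$, and interpret $a_q,b_q,x_q$ as $a_0,b_0$ and $1\in\ZZ_K$. Then $w$ evaluates to $c\ne1$, and the relation for $\mathrm{acc}$ holds.

For a transition $\tau$, take $A=\ZZ_K^3$ with basis $x,y,u$, and put $A_1=\langle u\rangle$ and $A_2=\langle mx-m'y-u\rangle$. Let $f$ equal $f_q(i+r)$ on the coset of $ix$, equal $f_{q'}(i+r')$ on the coset of $iy$, and vanish elsewhere. We check that this is consistent. If $ix$ and $i'y$ share a coset, then $(i,i')=(mj,m'j)$ for some $j$, and \eqref{eq:inv} applies. If $ix$ and $i'x$ share a coset, then $i-i'=mj$ with $m'j=0$ in $\ZZ_K$, so $N_0$ divides $i-i'$. The case of $y$ is the same.

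In $E_\tau=E(A,A_1,A_2,f)$, the elements $a_0,b_0,x,y,u$ satisfy the first group of relations. The subgroup $\langle x\rangle$ meets $A_1$ and $A_2$ trivially. So $a_i\mapsto a_{ix}$, $b_{i+r}\mapsto b_{ix}$, $c\mapsto c$, $x_q\mapsto x$ defines an embedding of $E_q$ in $E_\tau$. Likewise $E_{q'}$ embeds through $y$.

Let all the groups $E_q$ and $E_\tau$ act freely on one finite set, whose size is a common multiple of their orders. Two free actions of a group on the same finite set are conjugate. This provides permutations $t_\tau,t'_\tau$ satisfying the remaining relations, and hence a finite quotient in which $w\ne1$.
\end{proof}

A \emph{table} is a finite alphabet $\Sigma$ with two distinct letters $1$ and $g$, and a set $\Theta\subseteq\Sigma^3$ containing all triples $(1,a,a)$ and $(a,1,a)$. A \emph{step} on a string replaces a factor $ab$ by $c$, or $c$ by $ab$, for some $(a,b,c)\in\Theta$.

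\begin{lemma}\label{lem:table}
From a machine one can compute a table with the following properties. If the machine accepts, then a sequence of steps leads from $g$ to $1$. If it rejects, then there are a nonzero finite vector space $M$ and a map $\phi:\Sigma\to\mathrm{GL}(M)$ such that $\phi(a)\phi(b)=\phi(c)$ on $\Theta$ and $\phi(g)$ is a scalar $\zeta\ne1$.
\end{lemma}

\begin{proof}
Add a free generator $s$ to the presentation of Lemma~\ref{lem:group}, and let $g$ be the word $sws^{-1}w^{-1}$. Include $aa^{-1}$ and $a^{-1}a$ among the relators for every generator $a$. The letters of $\Sigma$ are the factors of $g$ and of the relators, with $1$ the empty word. Let $\Theta$ consist of the triples $(u,v,uv)$ with $uv\in\Sigma$, and $(1,1,r)$ for each relator $r$. Steps can split a letter into generators, insert or delete a $1$ next to another letter, and exchange $1$ with a relator. So $g$ can be rewritten to $1$ if $w=1$ in $G$.

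Suppose $w$ has order $o>1$ in a finite quotient. Let $M$ be the regular representation of that quotient over a finite field with a primitive $o$th root of unity $\zeta$. Choose representatives $t$ of the cosets $\langle w\rangle t$, and let $s$ multiply the basis vector $w^jt$ by $\zeta^j$. Then $sws^{-1}=\zeta w$. Let $\phi$ evaluate words in this representation.
\end{proof}

The \emph{system of a table} has axes $x,y,z$. For each $a\in\Sigma$ it has symbols $\alpha_a,\beta_a,\gamma_a$, with supports $\{x,y\}$, $\{x,z\}$, $\{y,z\}$ respectively. Its \emph{lines} are the triples
\begin{gather*}
\{x,y,\alpha_a\},\quad\{x,z,\beta_a\},\quad\{y,z,\gamma_a\}\qquad(a\in\Sigma),\\
\{\beta_a,\alpha_b,\gamma_c\}\qquad((a,b,c)\in\Theta),\qquad\text{and}\qquad\{x,\alpha_1,\alpha_g\}.
\end{gather*}
The rules say that any two symbols of a line determine the third.

\begin{lemma}\label{lem:defect}
If a sequence of steps leads from $g$ to $1$, then there is $\delta_0>0$ such that no family for this system has defect at most $\delta_0$.
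\end{lemma}

\begin{proof}
Take a family of defect at most $\delta$ and its box from Proposition~\ref{prop:box}. Write $\alpha_a(x,y)$ for the copy of $\alpha_a$ at nodes $x,y$, and similarly for the other symbols. We will choose some number $m$ of distinct nodes and \emph{record} $m-1$ variables from which the rules recover them all. Call a variable \emph{known} if it follows from the records by applying rules inside cells.

We follow the sequence of steps. When the current string is $a_1\cdots a_j$, we have nodes $x_1,y_1,\dots,x_j,y_j$ such that all $\alpha_{a_i}(x_i,y_i)$ and all $\alpha_1(x_{i+1},y_i)$ are known. The first node $x^*$ and the last node $y^*$ never change. Initially we choose these two nodes and record $\alpha_g(x^*,y^*)$.

For $(a,b,c)\in\Theta$ and nodes $x,y,x',y',z$, consider the cycle
\[
\beta_1(x,z)\xleftrightarrow{\alpha_a(x,y)}\gamma_a(y,z)\xleftrightarrow{\alpha_1(x',y)}\beta_a(x',z)\xleftrightarrow{\alpha_b(x',y')}\gamma_c(y',z)\xleftrightarrow{\alpha_c(x,y')}\beta_1(x,z).
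\]
Each arrow label forms a line with its two ends, inside one cell. The four lines come from $(1,a,a)$, $(a,1,a)$, $(a,b,c)$ and $(1,c,c)$. So if $\beta_1(x,z)$ and three labels are known, then so is the fourth.

To replace $ab$ by $c$ on consecutive nodes $x,y,x',y'$, choose a fresh node $z$ and record $\beta_1(x,z)$. Then $\alpha_c(x,y')$ is known. To replace $c$ by $ab$ on nodes $x,y'$, choose fresh nodes $y,x',z$ and record $\alpha_a(x,y)$, $\alpha_1(x',y)$ and $\beta_1(x,z)$. Then $\alpha_b(x',y')$ is known. In both cases there is one record per fresh node, and each fresh node follows from its record and an earlier node.

At the end, both $\alpha_1(x^*,y^*)$ and $\alpha_g(x^*,y^*)$ are known. The line $\{x,\alpha_1,\alpha_g\}$ gives $x^*$. We then obtain $y^*$, and all other chosen nodes in order. Each use of a rule costs at most $\delta$ in entropy. So the $m$ chosen nodes have joint entropy at most $m-1+O(\delta)$. By Proposition~\ref{prop:box}, it is at least $m-O(\delta)$. The constants depend only on the table and the sequence of steps, so $\delta$ is bounded away from zero.
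\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\rho=k/b$ with $k\ge3$, taking $b=1$ if $\rho\ge3$ is an integer and $b\ge2$ otherwise. Given a machine, build its table and the following scheme. The points are the symbols of the system and $k-3$ \emph{free} points. Any two pairs contained in the same line form an exchange. The blocks are all $b$-subsets of $P$. Let $R$ be the relation of this scheme. Its domain depends only on $\rho$.

Call a $k$-set $F\approx P$ a \emph{frame}. The axes and the free points form a frame. More generally, any pair in a line extends to a frame by adding the free points and one axis. That axis is $z$, $y$, $x$, $x$ and $z$ for the five kinds of lines, in the order listed. In particular, every point lies in a frame.

\emph{Suppose the machine rejects.} Take $M$ and $\phi$ from Lemma~\ref{lem:table}. Let $W=M^k$, with the axes and free points as coordinates, and set
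\[
\alpha_a=x-\phi(a)y,\qquad\beta_a=\phi(a)x-z,\qquad\gamma_a=\phi(a)y-z.
\]
For $(a,b,c)\in\Theta$ we have $\beta_a-\gamma_c=\phi(a)\alpha_b$. The last line consists of $x$, $x-y$ and $x-\zeta y$. So any two maps of any line determine the third, and we have a model of rate at least $k/b$. By Proposition~\ref{prop:lower}, $R$ is in (a).

\emph{Suppose the machine accepts.} Apply Proposition~\ref{prop:upper}, with $d=2$ if $b=1$ and $d=1$ otherwise. In both cases $d<\rho$. Put $\eta=\max(0,\rho-H(Z_P))$. We claim that every point satisfies
\begin{equation}\label{eq:single}
H(Y_p)\le1/b+O(\eta)+o(1).
\end{equation}
For $b=1$, this is item (ii). For $b\ge2$, take a frame $F\ni p$. Han's inequality \cite{han} says that the entropy per variable of a tuple is at most the average entropy per variable of its subtuples of any fixed size. Apply it to $Y_{F\setminus\{p\}}$ conditionally on $Y_p$, with subtuples of size $b-1$. Together with \eqref{eq:frame} and (ii), it gives
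\[
\frac kb-\eta-H(Y_p)\le\frac{k-1}{b-1}\bigl(1-H(Y_p)\bigr)+o(1).
\]
This rearranges to $H(Y_p)\le\frac1b+\frac{b-1}{k-b}\eta+o(1)$, proving \eqref{eq:single}.

Let $U,U'$ be pairs in a line, and let $U''$ complete $U'$ to a frame. By \eqref{eq:fd} and \eqref{eq:single}, $H(Y_{U'}\mid Y_U)\le O(\eta)+o(1)$. By \eqref{eq:frame} and \eqref{eq:single}, the three axes have joint entropy at least $3/b-O(\eta)-o(1)$. So in base $n^{1/b}$, the symbols form a family of defect $O(\eta)+o(1)$. By Lemma~\ref{lem:defect}, $\eta$ is bounded away from zero for large $n$. Item (i) and \eqref{eq:sandwich} now show that $R$ is in (b).

An algorithm separating (a) from (b) would therefore separate rejecting from accepting machines.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quacq}]
Let $R$ be the Boolean relation just built for $\rho=3$. It is defined by polynomial equations of degree at most $3$. Each constraint of a chain contributes an equation outside the linear span of the earlier ones, so $\CL_R(n)=O(n^3)$.

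Extend $R$ to a relation $\hat R$ over $\{0,1,2\}$ by reading $2$ as $0$. Let $S(x,y,z,v)$ hold unless $x=y=z=2$. Its last argument is irrelevant to the solutions, but \qa\ will have to identify it. Put $\Gamma=\{\hat R,S\}$. Then $\CL_\Gamma(n)=O(n^3)$, so $\QA_\Gamma(n)=O(n^3\log n)$.

Take disjoint sets $X_1,\dots,X_4$ of $\lfloor n/4\rfloor$ variables. For each map $f:X_1\times X_2\times X_3\to X_4$, consider the target made of all constraints $S(x,y,z,f(x,y,z))$. The output of \qa\ rejects the assignment that is $2$ on $x,y,z$ and $0$ elsewhere. So it contains an $S$-constraint on these three variables. That constraint has the same set of variables as a target constraint, so it reveals $f(x,y,z)$. The answers thus determine $f$, and $\QA_\Gamma(n)=\Theta(n^3\log n)$ for every machine.

If the machine rejects, the inequivalent networks of Proposition~\ref{prop:lower} give $\OPT_\Gamma(n)=\Omega(n^3\log n)$, and \qa\ is optimal.

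If it accepts, there is a better learner. For each triple of variables, ask the assignment that is $2$ on the triple and $0$ elsewhere. It satisfies every $\hat R$-constraint, so these queries determine the $S$-constraints up to equivalence. Then learn the $\hat R$-constraints using only the values $0$ and $1$, which never violate $S$. This takes $O(n^3)+\OPT_R(n)=O(n^3)$ queries, so \qa\ is not optimal.
\end{proof}

\section{An Irrational Exponent}\label{sec:irr}

\begin{theorem}\label{thm:irr}
There are a relation $R$ over a domain of size $4$ and an integer $\Lambda$ such that $\NRD_R(n)$, $\CL_R(n)$, $\OPT_R(n)$ and $\QA_R(n)$ are all $n^{\alpha+o(1)}$, where
\[
\alpha=17\Lambda+\frac{25-5\sqrt5}{2}.
\]
\end{theorem}

The proof rests on two lemmas. A \emph{realization} of a system with $k$ axes consists of a nonzero finite vector space $M$ and linear maps $\lambda_p:M^k\to M$, such that the axes are the coordinates and $\ker\lambda_U\subseteq\ker\lambda_p$ for every rule $U\to p$. A set $U_0$ of symbols has \emph{stable value} $\theta$ if:
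\begin{itemize}
\item there are realizations with $\rk\lambda_{U_0}/\dim M$ arbitrarily close to $\theta$;
\item for some constant $C$, every family of defect at most $\delta$ has $H(Y_{U_0})\le\theta+C\delta$.
\end{itemize}
Lemma~\ref{lem:transfer} turns a stable value into an exponent. It uses many copies of the system, so that a defect loses more than it gains. Lemma~\ref{lem:golden} provides an irrational stable value.

\begin{lemma}\label{lem:transfer}
Suppose $U_0$ has stable value $\theta$ in a system with $k$ axes. For every sufficiently large integer $\Lambda$, there is a relation over $\{0,1\}^2$ for which $\NRD$, $\CL$, $\OPT$ and $\QA$ are all $n^{\Lambda(k+2)+\theta+o(1)}$.
\end{lemma}

\begin{proof}
We first define a gadget $G$. It has points $\xi_1,\dots,\xi_k$ and $\kappa_1,\dots,\kappa_k$, and two further kinds of points. The \emph{first kind} consists of $w$ and one point $[p]$ per symbol. The \emph{second kind} consists of $w'$ and, for each rule $\{p_1,\dots,p_l\}\to p$, its own points $m_1,\dots,m_{l+1}$. For this rule put $m_0=w'$ and $(a_1,\dots,a_{l+1})=([p_1],\dots,[p_l],w)$, and add the exchanges
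\begin{equation}\label{eq:mask}
\{m_{i-1},a_i\}\sim\{m_i,a_i\}\quad(1\le i\le l+1),\qquad\{m_{l+1},w'\}\sim\{[p],w'\}.
\end{equation}
Write $[U]=\{[p]:p\in U\}$. Also add $G\sim F$ for each of the following sets $F$:
\[
\{\xi_1,\dots,\xi_k,a,m\},\qquad[\mathrm{axes}]\cup\{w,w'\},\qquad[U_0]\cup\{w,w',\kappa_1,\dots,\kappa_k\},
\]
where $a$ is any point of the first kind and $m$ any point of the second.

The scheme consists of $\Lambda$ disjoint copies of $G$ and $k$ further points $t_1,\dots,t_k$. The blocks are all singletons and the pairs $\{\kappa_i,t_i\}$, for every $i$ and every copy.

\emph{Lower bound.} Take a realization. Give each gadget its own coordinates $(\xi,w,w')\in M^{k+2}$, and set $[p]=w+\lambda_p(\xi)$. For each rule, there are linear maps $A_i$ with $\lambda_p=\sum_{i\le l}A_i\lambda_{p_i}$. Putting $A_{l+1}=\mathrm{id}-\sum_{i\le l}A_i$ gives $[p]=\sum_{i\le l+1}A_ia_i$. Set $m_i=m_{i-1}+A_ia_i$, so that $m_{l+1}=w'+[p]$.

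Choose linear maps $\kappa_i:M^k\to M$ of $\xi$ that are jointly injective on $\ker\lambda_{U_0}$ and whose ranks sum to its dimension. Use the same maps in every copy. Let $t_i$ be an independent coordinate of dimension $\dim M-\rk\kappa_i$. All exchanges hold, every block has rank at most $\dim M$, and the total dimension is $\Lambda(k+2)\dim M+\rk\lambda_{U_0}$. Proposition~\ref{prop:lower} gives $\NRD\ge n^{\Lambda(k+2)+\theta-o(1)}$.

\emph{Upper bound.} Apply Proposition~\ref{prop:upper} with $d=|G|$. We omit $o(1)$ terms. By \eqref{eq:frame}, every copy has $H(Z_G)\le k+2$. Choose a copy where this entropy is largest, and write it as $k+2-\delta$. We work in this copy.

The right side of each exchange in \eqref{eq:mask} has one point of each kind. So \eqref{eq:fd} applies with $U''=\{\xi_1,\dots,\xi_k\}$, and the right side has entropy at most $\delta$ given the left. Put $V=(Y_w,Y_{w'})$. For every rule we obtain
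\[
H(Y_{[p]}\mid Y_{[p_1]},\dots,Y_{[p_l]},V)\le(l+2)\delta .
\]
By \eqref{eq:frame}, also $H(Y_{[\mathrm{axes}]}\mid V)\ge k-\delta$.

Now condition on a value of $V$. By item (ii), each $Y_{[p]}$ still has entropy at most $1$. The defect of the conditioned family is thus at most a sum of nonnegative terms: the conditional entropies of the rules, and $k$ minus the entropy of the axes. The mean of this sum over $V$ is $O(\delta)$. Stability gives $H(Y_{[U_0]}\mid V)\le\theta+C'\delta$, where $C'$ does not depend on $\Lambda$.

The other $\Lambda-1$ gadgets, together with $[U_0]$, $w$, $w'$ and the $k$ blocks $\{\kappa_i,t_i\}$ of the chosen copy, form a set $\approx P$. By items (ii)--(iv),
\[
H(Z_P)\le(\Lambda-1)(k+2-\delta)+(\theta+C'\delta)+2+k .
\]
For $\Lambda\ge\max(C'+1,|G|)$, this is at most $\Lambda(k+2)+\theta$, and so is $d$. Item (i) and \eqref{eq:sandwich} complete the proof.
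\end{proof}

\begin{lemma}\label{lem:golden}
Let $\mu=(3-\sqrt5)/2$. There is a system with $15$ axes in which some set has stable value $5+5\mu$.
\end{lemma}

\begin{proof}
The idea is to describe an operator $J$ such that the ranks $r_j$ of its powers satisfy $3r_{j+1}\le r_j+r_{j+2}$. As $\mu^2-3\mu+1=0$, this forces $r_1\le\mu r_0$.

\emph{Operators.} Fix $\ell\ge1$. Put $n_j=(\mu^{j-\ell}-\mu^{\ell-j})/\sqrt5$ for $0\le j\le\ell$, and $n_j=0$ for $j>\ell$. These are nonincreasing integers with $3n_{j+1}\le n_j+n_{j+2}$. Let $J$ be a nilpotent operator on a space $M$ over the two-element field, with $n_j$ Jordan blocks of size greater than $j$. Then $\rk J/\dim M=\sum_{j\ge1}n_j/\sum_{j\ge0}n_j$, which tends to $\mu$ as $\ell\to\infty$.

The space $(JM)^3$ has $3n_{j+1}$ Jordan blocks of size greater than $j$, and $M\oplus J^2M$ has $n_j+n_{j+2}$. Matching blocks in order of size gives an embedding of the first space in the second that commutes with $J$. Let $\mathbf J=J\oplus J\oplus J$, and compose this embedding with $\mathbf J:M^3\to(JM)^3$ to get maps $g,h:M^3\to M$. The image of $h$ lies in $J^2M$, and $\ker g\cap\ker h=\ker\mathbf J$. So for suitable linear maps $f,A,A'$,
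\begin{equation}\label{eq:ops}
g\mathbf J=Jg,\qquad h\mathbf J=Jh,\qquad h=J^2f,\qquad\mathbf J=Ag+A'h .
\end{equation}

\emph{The system.} The axes are $x_c^i$, for $c\in\ZZ_5$ and $i\in\ZZ_3$. Write $\mathbf x_c^i=(x_c^i,x_{c+1}^i,x_{c+2}^i)$, and use the same notation for $\mathbf t_c^i$. The other symbols, with their realizations, are
\[
t_c^i=x_c^{i+1}-Jx_c^i,\quad u_c^i=x_{c+3}^i-g\mathbf x_c^i,\quad v_c^i=x_{c+4}^{i+2}-h\mathbf x_c^i,\quad s_c=x_{c+4}^0-f\mathbf x_c^0 .
\]
The support of a symbol consists of the axes in its formula. Besides the support rules, we take the following rules:
\begin{enumerate}
\item[(R1)] each of these symbols, with the other axes of its support, determines the first axis in its formula;
\item[(R2)] $\mathbf t_c^i,u_c^i,u_c^{i+1}\to t_{c+3}^i$ \ and \ $\mathbf t_c^i,v_c^i,v_c^{i+1}\to t_{c+4}^{i+2}$;
\item[(R3)] $v_c^0,s_c,t_{c+4}^0\to t_{c+4}^1$;
\item[(R4)] $\mathbf t_c^i,u_c^i,v_c^i,x_{c+3}^i,x_{c+4}^{i+2}$ determine each entry of $\mathbf x_c^{i+1}$.
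\end{enumerate}
The realization clearly satisfies (R1). It satisfies the other rules because, by \eqref{eq:ops},
\begin{gather*}
t_{c+3}^i=u_c^{i+1}-Ju_c^i+g\mathbf t_c^i,\qquad t_{c+4}^{i+2}=v_c^{i+1}-Jv_c^i+h\mathbf t_c^i,\\
t_{c+4}^1=v_c^0-Jt_{c+4}^0-J^2s_c,\qquad\mathbf x_c^{i+1}=\mathbf t_c^i+A(x_{c+3}^i-u_c^i)+A'(x_{c+4}^{i+2}-v_c^i).
\end{gather*}
Let $U_0=\{x_c^1,t_c^0:c\in\ZZ_5\}$. Its rank is $5\dim M+5\rk J$, which gives the first condition for stability.

\emph{The entropy bound.} Take a family of defect at most $\delta$ and its box. We now let superscripts be nonnegative integers. The node $x_c^i$ is copy number $\lfloor i/3\rfloor+1$ of the axis $x_c^{i\bmod3}$. The variables $t_c^i,u_c^i,v_c^i,s_c$ are the copies at the nodes named in their formulas. For each subscript, an instance of a rule involves nodes with at most three consecutive superscripts. It therefore lies in one cell, and holds with error at most $\delta$. Define
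\[
r_{c,j}=H(x_c^j\mid t_c^0,\dots,t_c^{j-1}),\qquad r_j=\sum_{c\in\ZZ_5}r_{c,j}.
\]

Fix $c$ and $j\ge0$, and write $\lesssim$ for inequality up to $O((j+1)^{16})\delta$. Consider the tuples
\begin{align*}
\mathcal X&=(\mathbf x_c^0,\dots,\mathbf x_c^{j+1}),&\mathcal Y&=(x_{c+3}^0,\dots,x_{c+3}^j,\,x_{c+4}^0,\dots,x_{c+4}^{j+2}),\\
\mathcal T&=(\mathbf t_c^0,\dots,\mathbf t_c^j),&\mathcal U&=(u_c^0,\dots,u_c^j,\,v_c^0,\dots,v_c^j,\,s_c,\,t_{c+4}^0).
\end{align*}
The tuple $(\mathcal X,\mathcal T)$ splits into three parts, with subscripts $c$, $c+1$ and $c+2$. By Proposition~\ref{prop:box} and the support rules, each part has mutual information $\lesssim0$ with the other two together. The chain rule gives
\[
r_{c,j+1}+r_{c+1,j+1}+r_{c+2,j+1}\lesssim H(\mathbf x_c^{j+1}\mid\mathcal T).
\]
Both $\mathcal Y$ and $\mathcal U$ have $2j+4$ entries, and (R1) recovers $\mathcal Y$ from $(\mathcal X,\mathcal U)$. Hence
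\[
H(\mathcal U)\lesssim2j+4\lesssim H(\mathcal Y\mid\mathcal X)\lesssim H(\mathcal U\mid\mathcal X).
\]
The support rules recover $\mathcal T$ from $\mathcal X$, so $I(\mathcal U;\mathcal X,\mathcal T)\lesssim0$. From $(\mathcal T,\mathcal U)$, rules (R2) and (R3) recover $t_{c+3}^0,\dots,t_{c+3}^{j-1}$ and $t_{c+4}^0,\dots,t_{c+4}^{j+1}$. Using (R4), we obtain
\[
H(\mathbf x_c^{j+1}\mid\mathcal T)\lesssim H(\mathbf x_c^{j+1}\mid\mathcal T,\mathcal U)\lesssim H(x_{c+3}^j,x_{c+4}^{j+2}\mid\mathcal T,\mathcal U)\lesssim r_{c+3,j}+r_{c+4,j+2}.
\]
Summing over $c$ gives
\[
3r_{j+1}\le r_j+r_{j+2}+O((j+1)^{16})\delta\qquad(j\ge0).
\]
Multiply by $\mu^{j+1}$ and sum over $j$. The series converge because $0\le r_j\le5(1+\delta)$ and $\mu<1$. The terms $r_j$ with $j\ge2$ cancel, and $r_1$ has coefficient $3\mu-\mu^2=1$. Thus $r_1\le\mu r_0+O(\delta)\le5\mu+O(\delta)$. Finally, $H(Y_{U_0})\le5(1+\delta)+r_1\le5+5\mu+O(\delta)$.
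\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:irr}]
Apply Lemma~\ref{lem:transfer} to the system of Lemma~\ref{lem:golden}, where $k+2=17$ and $\theta=5+5\mu=(25-5\sqrt5)/2$.
\end{proof}

\section{Conclusion}\label{sec:concl}

We have shown that, for relations of unrestricted arity, the cost of learning with partial queries cannot be effectively compared with $n^\rho$ for any rational $\rho>1$. The optimality of \qa\ cannot be decided either, and the cost can have an irrational exponent. Brakensiek and Guruswami \cite[Theorem~1.2]{bg} proved that, at fixed accuracy, optimal sparsifiers for unweighted instances of the complement of $R$ have size $\NRD_R(n)$ up to polylogarithmic factors. So it is also undecidable whether a relation has sparsifiers of size $O(n^{\rho-\varepsilon})$ for some $\varepsilon>0$, and sparsifier size can have an irrational exponent.

Three questions remain. Our relations have unbounded arity, so each fixed arity may still admit an effective classification. Our reduction does not reach $\rho=1$, so it may still be possible to recognize the languages learnable with $O(n\log n)$ queries. Finally, the gap $\varepsilon$ in Theorem~\ref{thm:main} depends on the relation, and we do not know whether the exponent can be approximated to a prescribed precision.

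\end{document}
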